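\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{bm}
\usepackage{cite}
\usepackage[margin=25mm]{geometry}

\newtheorem{theorem}{Theorem}

\newcommand{\BQP}{\textup{BQP}}
\newcommand{\QAP}{\textup{QAP}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{One affine relation distinguishes\\ the subgraph isomorphism polytope\\ from the quadratic assignment polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quadratic assignment polytope $\QAP(n)$ and the Young polytope $P((n-2,2))$ are the convex hulls of the matrices by which the permutations of $n$ points act on ordered pairs and on two-element subsets, respectively.
S.~Onn asked whether they are isomorphic, and in 2017 A.\,N.~Maksimenko showed that for $n\ge3$ they are not.

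We give a short proof that relies on no earlier result about these polytopes.
The natural projection of $\QAP(n)$ onto $P((n-2,2))$ annihilates an alternating sum of six vertices, and so lowers the dimension.
We also prove directly that for $n\ge3$ the first polytope is 3-neighborly and the second is not, and that for $n\ge 2$ both $\QAP(n)$ and the Boolean quadratic polytope $\BQP(n)$ are affinely isomorphic to faces of $P((2n-2,2))$.
\end{abstract}

Let $S_n$ be the group of permutations of $[n]=\{1,\dots,n\}$, and let $\ind{A}$ be $1$ if the statement $A$ is true and $0$ otherwise.
For $\sigma\in S_n$, the tensor square $\bm y(\sigma)$ of the permutation matrix of $\sigma$ has coordinates
\[
y_{ijkl}(\sigma)=\ind{\sigma(i)=j}\cdot\ind{\sigma(k)=l},\qquad i,j,k,l\in[n].
\]
The same permutation acts on the edges of the complete graph $K_n$ by the matrix $\bm z(\sigma)$ with entries
\[
z_{e,f}(\sigma)=\ind{\sigma(e)=f},\qquad e,f\in E(K_n).
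\]
\emph{The quadratic assignment polytope} and \emph{the Young polytope} $P((n-2,2))$, written $\phi_n$ for short, are
\[
\QAP(n)=\conv\{\bm y(\sigma)\mid\sigma\in S_n\},\qquad
\phi_n=\conv\{\bm z(\sigma)\mid\sigma\in S_n\}.
\]
We consider $\phi_n$ for $n\ge3$. Then $\bm z(\sigma)$ determines $\sigma$, and each polytope has $n!$ vertices.

Onn~\cite{Onn:2009} pointed out that either polytope can be used to express the subgraph isomorphism problem as a linear program, and asked whether the two are isomorphic.
Maksimenko~\cite{Maksimenko:2017} gave a negative answer by showing that only $\QAP(n)$ is \emph{3-neighborly}, which means that any three vertices are the vertex set of a face.
His proof passes through \emph{the Boolean quadratic polytope}
\[
\BQP(m)=\conv\{\bm x\otimes\bm x\mid \bm x\in\{0,1\}^m\}
\]
and has four steps.
It realizes $\QAP(n)$ as a face of $\BQP(n^2)$, invokes the 3-neighborliness of $\BQP(m)$ from~\cite{Deza:1992}, exhibits an affine relation among the six vertices of $\phi_3$, and shows by a computation in coordinates that $\phi_3$ is isomorphic to a face of $\phi_n$.

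We keep only the six-term relation, which can be checked for all $n$ at once, and compare dimensions instead of faces.

\begin{theorem}
\label{thm:dim}
For $n\ge3$, the polytope $\phi_n$ is a linear image of $\QAP(n)$, and
\[
\dim\phi_n<\dim\QAP(n).
\]
In particular, the two polytopes are neither affinely nor combinatorially isomorphic.
\end{theorem}

The linear map is the one in~\cite[Proposition~1]{Maksimenko:2017}, where it plays no part in the proof of non-isomorphism.
The inequality itself can also be extracted from heavier results.
Guralnick and Perkinson~\cite[Theorem~3.2]{Guralnick:2006} showed that the convex hull of a real representation of a finite group has dimension equal to the sum of the squared degrees of its distinct nontrivial complex irreducible constituents.
Together with Young's rule, this gives $\binom{n-1}{2}^2$ for the difference of the two dimensions.
The dimensions of $\QAP(n)$ and of its symmetric variant have been studied by polyhedral methods as well~\cite{Rijal:1995,Junger:2000}.
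Our proof computes neither dimension and uses no representation theory.

Theorem~\ref{thm:dim} settles Onn's question by itself.
The finer distinction found in~\cite{Maksimenko:2017} also has a short proof: one half follows from the same relation, and the other from a single quadratic polynomial.

\begin{theorem}
\label{thm:neighborly}
\textup{(a)} For $n\ge3$, the polytope $\phi_n$ is not 3-neighborly.

\textup{(b)} For every $X\subseteq\{0,1\}^m$ with $|X|\ge3$, the polytope $\conv\{\bm x\otimes\bm x\mid\bm x\in X\}$ is 3-neighborly. This includes $\QAP(n)$ for $n\ge3$ and $\BQP(m)$ for $m\ge2$.
\end{theorem}

Since 3-neighborliness passes to faces, $\phi_n$ is not isomorphic to a face of any quadratic assignment polytope or Boolean quadratic polytope.
Part~(b) is equivalent to the result of~\cite{Deza:1992} mentioned above, and describing faces of $\BQP(m)$ by nonnegative quadratic polynomials is a standard technique (see~\cite{Deza:1997}).
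Part~(a) also has a precursor: as we recall it, Onn~\cite{Onn:1993} bounds the neighborliness of Young polytopes of $k$-part partitions, under restrictions on the partition, by a number smaller than $(k+1)!/2$.
We do not use that bound, and we claim no novelty for alternating sums as a source of affine relations.

In the opposite direction, there are embeddings as faces.

\begin{theorem}
\label{thm:faces}
For $n\ge2$, each of $\QAP(n)$ and $\BQP(n)$ is affinely isomorphic to a face of $\phi_{2n}$.
\end{theorem}

For $\BQP(n)$ this is~\cite[Theorem~2]{Maksimenko:2017}, and we use the same face.
The statement for $\QAP(n)$ is announced in the abstract of~\cite{Maksimenko:2017}, while the theorems in its text combine to give a face of $\phi_{2n^2}$.
Both faces come from the known fact that stabilizers of partitions give faces of permutation polytopes~\cite{Baumeister:2009},~\cite[Lemma~1]{Haase:2015}, whose one-line proof we include.

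\section{Proofs}

We regard $S_3$ as the subgroup of $S_n$ that fixes $4,\dots,n$.

\begin{proof}[\normalfont\textbf{Proof of Theorem~\ref{thm:dim}}]
A permutation can send $\{i,k\}$ to $\{j,l\}$ in two ways, so
\begin{equation}
\label{eq:proj}
z_{\{i,k\},\{j,l\}}(\sigma)=y_{ijkl}(\sigma)+y_{ilkj}(\sigma),\qquad i<k,\quad j<l.
\end{equation}
This defines a linear map $\pi$ with $\pi(\bm y(\sigma))=\bm z(\sigma)$, and hence $\pi(\QAP(n))=\phi_n$.

Let $e$ be any edge.
Some two of the points $1,2,3$ are both in $e$ or both outside $e$, and their transposition $\tau$ fixes $e$.
Thus $\sigma$ and $\sigma\circ\tau$ have opposite signs, while their matrices have the same row $e$.
Cancelling in pairs in each row, we get
\begin{equation}
\label{eq:relation}
\sum_{\sigma\in S_3}\sgn(\sigma)\,\bm z(\sigma)=\bm 0.
\end{equation}

Put $\bm v=\sum_{\sigma\in S_3}\sgn(\sigma)\,\bm y(\sigma)$.
The signs add up to zero, so $\bm v$ is parallel to the affine hull of $\QAP(n)$.
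The identity is the only element of $S_3$ fixing both $1$ and $2$, so $v_{1122}=1$ and $\bm v\ne\bm 0$.
But $\pi(\bm v)=\bm 0$ by~\eqref{eq:relation}.
Therefore $\dim\phi_n<\dim\QAP(n)$.
As the face lattice of a polytope determines its dimension, the two polytopes are not isomorphic.
\end{proof}

For the remaining proofs, note that $x_i=x_i^2$ on $\{0,1\}^m$.
Hence every polynomial in $\bm x$ of degree at most two agrees on $\{0,1\}^m$ with an affine function of $\bm x\otimes\bm x$.

\begin{proof}[\normalfont\textbf{Proof of Theorem~\ref{thm:neighborly}}]
(a) By~\eqref{eq:relation}, the three vertices given by the even elements of $S_3$ have the same barycenter as the three given by the odd elements.
A face containing the first three contains this barycenter, and therefore contains all six.

(b) Take distinct $\bm a,\bm b,\bm c\in X$.
Being vertices of a cube, they are not collinear, so their affine hull is a plane $L$.
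The matrix with rows $\bm b-\bm a$ and $\bm c-\bm a$ has two linearly independent columns $i$ and $j$, and then the map $p(\bm x)=(x_i,x_j)$ is injective on $L$.
So $p(\bm a),p(\bm b),p(\bm c)$ are three of the four points of $\{0,1\}^2$.
Let $(s,t)$ be the fourth, and put
\[
q(\bm x)=\dist(\bm x,L)^2+\ind{x_i=s}\cdot\ind{x_j=t},\qquad\bm x\in\{0,1\}^m,
\]
where $\dist$ is the Euclidean distance.
Since $\ind{x_i=1}=x_i$ and $\ind{x_i=0}=1-x_i$, this is a polynomial of degree at most two, and so an affine function of $\bm x\otimes\bm x$.
Both summands are nonnegative.
They both vanish exactly when $\bm x\in L$ and $p(\bm x)\ne(s,t)$, that is, when $\bm x\in\{\bm a,\bm b,\bm c\}$.
Thus $q=0$ defines the required face.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Theorem~\ref{thm:faces}}]
Label the vertices of $K_{2n}$ by $1,\dots,n,1',\dots,n'$.
For a set $H$ of edges, the equations $z_{e,f}=0$, $e\in H$, $f\notin H$, define a face of $\phi_{2n}$, because all coordinates are nonnegative on $\phi_{2n}$.
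Its vertices correspond to the permutations that preserve $H$.
Intersecting such faces, we may require several sets of edges to be preserved.

First, require the clique on $[n]$ and the matching $\{\{i,i'\}\mid i\in[n]\}$ to be preserved.
Since $n\ge2$, this leaves exactly the permutations
\[
\hat\sigma\colon\quad i\mapsto\sigma(i),\quad i'\mapsto\sigma(i)',\qquad\sigma\in S_n.
\]
The matrix $\bm z(\hat\sigma)$ has three diagonal blocks, for the edges with zero, one and two primed ends, and its other entries are zero.
The first and third blocks equal $\pi(\bm y(\sigma))$ by~\eqref{eq:proj}.
The second is $\bm y(\sigma)$ itself:
\[
z_{\{i,k'\},\{j,l'\}}(\hat\sigma)=y_{ijkl}(\sigma),\qquad i,j,k,l\in[n].
\]
So the face is the image of $\QAP(n)$ under the injective linear map $\bm y\mapsto(\pi(\bm y),\bm y,\pi(\bm y))$.

Second, require each single edge $\{i,i'\}$ to be preserved.
This leaves the permutations $\rho_{\bm x}$, $\bm x\in\{0,1\}^n$, where $\rho_{\bm x}$ exchanges $i$ and $i'$ if $x_i=1$ and fixes them if $x_i=0$.
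As a function of $\bm x$, each indicator $\ind{\rho_{\bm x}(u)=w}$ has the form $0$, $x_i$ or $1-x_i$.
By~\eqref{eq:proj} for $K_{2n}$, the entries of $\bm z=\bm z(\rho_{\bm x})$ are polynomials of degree at most two, so $\bm z$ is an affine function of $\bm x\otimes\bm x$.
Conversely, $\bm x\otimes\bm x$ is a linear function of $\bm z$, since $n\ge2$ and, for $i\ne j$,
\[
x_ix_j=z_{\{i,j\},\{i',j'\}},\qquad
x_i^2=z_{\{i,j\},\{i',j'\}}+z_{\{i,j\},\{i',j\}}.
\]
These two affine maps are mutually inverse on the vertices, and hence give an affine isomorphism between $\BQP(n)$ and the face.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Baumeister:2009}
B.~Baumeister, C.~Haase, B.~Nill, A.~Paffenholz.
On permutation polytopes,
\emph{Advances in Mathematics}, \textbf{222} (2009), 431--452.

\bibitem{Deza:1997}
M.\,M.~Deza, M.~Laurent.
\emph{Geometry of cuts and metrics}, Springer, 1997.

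\bibitem{Deza:1992}
M.~Deza, M.~Laurent, S.~Poljak.
The cut cone III: on the role of triangle facets,
\emph{Graphs and Combinatorics}, \textbf{8} (1992), 125--142; updated \textbf{9} (1993), 135--152.

\bibitem{Guralnick:2006}
R.\,M.~Guralnick, D.~Perkinson.
Permutation polytopes and indecomposable elements in permutation groups,
\emph{Journal of Combinatorial Theory, Series A}, \textbf{113} (2006), 1243--1256.

\bibitem{Haase:2015}
C.~Haase.
Face-subgroups of permutation polytopes,
arXiv:1503.04002, 2015.

\bibitem{Junger:2000}
M.~J\"unger, V.~Kaibel.
On the SQAP-polytope,
\emph{SIAM Journal on Optimization}, \textbf{11} (2000), 444--463.

\bibitem{Maksimenko:2017}
A.\,N.~Maksimenko.
Affine maps between quadratic assignment polytopes and subgraph isomorphism polytopes,
arXiv:1705.10081, 2017.

\bibitem{Onn:1993}
S.~Onn.
Geometry, complexity, and combinatorics of permutation polytopes,
\emph{Journal of Combinatorial Theory, Series A}, \textbf{64} (1993), 31--49.

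\bibitem{Onn:2009}
S.~Onn.
Two graph isomorphism polytopes,
\emph{Discrete Mathematics}, \textbf{309} (2009), 2934--2936.

\bibitem{Rijal:1995}
M.\,P.~Rijal.
\emph{Scheduling, design and assignment problems with quadratic costs},
Ph.D. Thesis, New York University, 1995.

\end{thebibliography}

\end{document}
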